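# Near-Zero-Sum Games Beyond Monotonicity: Tight Query Bounds from the Index of the Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo, Stich and Chatterjee split a two-player game into a convex-concave zero-sum part $h$ and a coupling part $g$, and obtain fast gradient methods when $g$ is jointly convex or can be made so. We determine how far this hypothesis can be relaxed.

Fix the strategy sets, a $C^\infty$ coupling $g$, the moduli $\mu,\nu$ of $h$, and a sufficiently large smoothness bound for $h$. Let $k$ be the largest number of negative eigenvalues of $\nabla^2g+\operatorname{diag}(\mu I,\nu I)$. Assume that this matrix has positive definite diagonal blocks and never has more than $k$ nonpositive eigenvalues. In the worst case over $h$, the randomized gradient complexity of an $\varepsilon$-approximate Nash equilibrium is then $\Theta(\log^2(1/\varepsilon))$ for $k=1$ and $\Theta(\varepsilon^{-(k-1)/2})$ for $k\ge2$, against the classical $O(\log(1/\varepsilon))$ for $k=0$. For $k\ge1$, no finite query budget guarantees a point within a small fixed distance of an equilibrium. The constants depend on the fixed data, including the dimension. For regularized matrix games, $k$ counts the singular values of $(A+B)/2$ above $\sqrt{\mu\nu}$, and we also give a dimension-free upper bound.

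## 1 Introduction

Concave games have Nash equilibria (Rosen, 1965), but gradient methods need further structure to find them. The usual requirement is monotonicity, whose strong form gives linear convergence (Tseng, 1995). Convex-concave zero-sum games are the main examples.

Luo, Stich and Chatterjee (2025) study games with utilities $-g-h$ and $-g+h$, where the zero-sum part $h$ is convex-concave and the coupling $g$ is $\delta$-smooth. Their Iterative Coupling Linearization (ICL) reduces such a game to a sequence of zero-sum games, provided that $g$ is jointly convex.

Natural couplings need not be convex. A transaction fee in a matrix game, for instance, gives a bilinear $g$. Luo et al. repair this by borrowing curvature from $h$, which works when the norm of the coupling is at most $\frac12\sqrt{\mu\nu}$. This leaves a basic question: **which couplings can be added to an arbitrary convex-concave game without losing fast algorithms, and what do the others cost?**

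**Our contributions.** We answer this question coupling by coupling, in terms of an integer $k$ that we call the index. We assume that $g$ is $C^\infty$, that each player stays strongly concave, and that the smoothness bound for $h$ is large enough. The upper bounds also exclude a borderline case. Rates are for $\varepsilon\to0$ with all other data fixed.

- *Lower bounds.* Every coupling of index $k\ge2$ forces $\Omega(\varepsilon^{-(k-1)/2})$ queries, even if a query may solve a whole zero-sum subproblem exactly. Every coupling of index one forces $\Omega(\log^2(1/\varepsilon))$ gradient queries. A guarantee on the distance to an equilibrium, such as the one for ICL, is impossible at every positive index.
- *A matching algorithm.* One randomized algorithm attains both rates up to constant factors. So, outside the borderline case, polylogarithmic complexity holds exactly when $k\le1$.
- *Applications.* For regularized matrix games, polylogarithmic complexity ends when the **second** singular value of the coupling crosses $\sqrt{\mu\nu}$. Each further crossing adds $\frac12$ to the exponent of $1/\varepsilon$.

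## 2 Definitions, previous results, and the index of a coupling

### 2.1 Basic definitions

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact and convex. We work in their affine hulls, so both have nonempty interior. Put $Z=X\times Y$ and $d=n+m$. Let $D$ be the diameter of $Z$ and $\Pi$ the projection onto $Z$. Player 1 maximizes $u_1$ over $x$ and Player 2 maximizes $u_2$ over $y$. The utilities and the operator of the game are
$$u_1=-g-h,\qquad u_2=-g+h,\qquad F=\nabla g+(\nabla_xh,-\nabla_yh).$$
A point of $Z$ is an *$\varepsilon$-approximate* equilibrium if neither player gains more than $\varepsilon$ by deviating. It is *$\varepsilon$-accurate* if its squared distance to some equilibrium is at most $\varepsilon$.

The coupling $g$ is $C^\infty$ on a neighborhood of $Z$. The zero-sum part ranges over the same class as in Luo et al., with $\mu,\nu\ge0$.

**Assumption 1 (Zero-sum part).** *The function $h$ is $L$-smooth, $\mu$-strongly convex in $x$, and $\nu$-strongly concave in $y$.*

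An algorithm knows $Z,g,\mu,\nu,L$. A query at $z\in Z$ returns $\nabla h(z)$, and hence the full gradients of both utilities. Let $\mathsf Q(\varepsilon)$ be the least query budget with which a randomized algorithm finds an $\varepsilon$-approximate equilibrium with probability at least $2/3$, for every $h$ satisfying Assumption 1. Unless stated otherwise, hidden constants may depend on $Z,g,\mu,\nu,L$.

### 2.2 Previous results

**Proposition 1 (Tseng, 1995; Lin et al., 2020; Kovalev and Gasnikov, 2022).** *If $F$ is Lipschitz and strongly monotone, then $O(\log(1/\varepsilon))$ queries give an $\varepsilon$-accurate equilibrium. If $g=0$ and $\mu,\nu>0$, then $\tilde O(L/\sqrt{\mu\nu})$ queries suffice, where $\tilde O$ hides only absolute constants and logarithms.*

For convex $g$ and $\mu,\nu>0$, ICL finds an $\varepsilon$-accurate equilibrium with
$$\tilde O\Big(\frac L{\sqrt{\mu\nu}}+\frac L{\min\{\mu,\nu\}}\min\Big\{1,\sqrt{\frac\delta{\mu+\nu}}\Big\}\Big)$$
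queries.

We also use the complexity of discrete fixed points. A *Brouwer function* is a map $f:\{-N,\dots,N\}^k\to\{0,\pm e_1,\dots,\pm e_k\}$ with two properties: $i+f(i)$ always lies in the grid, and points at $\ell_\infty$-distance one never have opposite nonzero values. Every such function has a zero.

**Proposition 2 (Chen and Deng, 2008; Chen and Teng, 2007, Theorem 2.2).** *Fix $k\ge2$. A deterministic algorithm finds a zero of a Brouwer function with $O(N^{k-1})$ evaluations. Every randomized algorithm that finds a zero needs $\Omega(N^{k-1})$ expected evaluations in the worst case.*

For $k=1$, bisection takes $O(\log N)$ evaluations.

### 2.3 The new problem classes

Add the guaranteed curvature of $h$ to the coupling:
$$G(x,y)=g(x,y)+\tfrac\mu2\|x\|^2+\tfrac\nu2\|y\|^2 .$$
Under Assumption 1, the operator $F-\nabla G$ is monotone.

> **Definition (Index).** The *index* of the coupling is the maximum over $z\in Z$ of the number of negative eigenvalues of $\nabla^2G(z)$.

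**Assumption 2 (Strongly concave players).** *The blocks $\nabla^2_{xx}G$ and $\nabla^2_{yy}G$ are positive definite on $Z$.*

**Assumption 3 (No borderline eigenvalue).** *At every $z\in Z$, the number of nonpositive eigenvalues of $\nabla^2G(z)$ is at most the index.*

Only the upper bounds use Assumption 3. For $\mu,\nu>0$, convex couplings have index zero. So do the couplings covered by the convex reformulations of Luo et al.

## 3 Lower bounds, algorithm, and complexity analysis

This section gives the statements and main ideas. Complete proofs are in Appendix B.

### 3.1 Lower bounds

**A model problem.** Call $p\in C^\infty(\mathbb R^k\times\mathbb R^k)$ a *$(\Lambda,\kappa)$-model* if $\|\nabla^2p\|\le\Lambda\kappa$ everywhere and $p(\sigma,\tau)=\kappa\langle\sigma,\tau\rangle$ outside $[-2,2]^{2k}$. Its *residual* is
$$E_p(\sigma,\tau)=\big(\tau+\nabla_\sigma p,\ \nabla_\tau p\big).$$
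No convexity is required of $p$. Nevertheless, every coupling of index at least $k$ can simulate it with a convex-concave zero-sum part.

**Lemma 3 (Embedding).** *Suppose that Assumption 2 holds and the index is at least $k\ge1$. For every $\Lambda\ge1$ and every small enough $\kappa>0$, there are constants $L_0,c_0,C_0>0$, a set $U\subset Z$ and a Lipschitz map $\pi:U\to\mathbb R^{2k}$ with the following property. Each $(\Lambda,\kappa)$-model $p$ defines a function $h_p$ such that:*

1. *$h_p$ satisfies Assumption 1 with $L=L_0$;*
2. *a query to $\nabla h_p$ can be answered with one query to $\nabla p$;*
3. *for $0\le\varepsilon\le c_0$, every $\varepsilon$-approximate equilibrium $z$ lies in $U$ and satisfies $\|E_p(\pi(z))\|\le C_0\sqrt\varepsilon$.*

A Brouwer function on a grid of mesh about $\sqrt\varepsilon$ fits into a model. This gives the first bound.

**Lemma 4 (Index at least two).** *Under Assumption 2, if the index is $k\ge2$ and $L$ is large enough, then $\mathsf Q(\varepsilon)=\Omega(\varepsilon^{-(k-1)/2})$.*

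At index one we hide a random curve in the plane, and hide the equilibrium on that curve. The direction toward the equilibrium is visible only very close to the curve. An algorithm must reach the curve in $\Omega(\log(1/\varepsilon))$ places, at an average cost of $\Omega(\log(1/\varepsilon))$ queries each.

**Lemma 5 (Positive index).** *Under Assumption 2, if the index is positive and $L$ is large enough, then $\mathsf Q(\varepsilon)=\Omega(\log^2(1/\varepsilon))$. Moreover, for some $\varepsilon_0>0$, no finite query budget suffices to find an $\varepsilon_0$-accurate equilibrium with probability $2/3$ for every $h$.*

### 3.2 Algorithm

Let $L_F=L+\max_Z\|\nabla^2g\|$. For $w\in\mathbb R^d$ define
$$\mathcal T(w)=\Pi\big(\Pi w-F(\Pi w)\big),\qquad \mathcal D(w)=w-\mathcal T(w).$$
The map $\mathcal D$ costs one query and is $K$-Lipschitz with $K=2+L_F$. Algorithm 1 keeps a box on which $\mathcal D$ has nonzero Brouwer degree.

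> **Algorithm 1: Degree bisection with random cuts** (tolerance $r$)
>
> To *certify* a $(d-1)$-dimensional box $\Gamma$, evaluate $\mathcal D$ at its center $w$.
> - If $\|\mathcal D(w)\|\le r$, stop the whole algorithm and output $\mathcal T(w)$.
> - Otherwise, if $\|\mathcal D(w)\|>K\operatorname{diam}\Gamma$, accept $\Gamma$.
> - Otherwise, halve all sides of $\Gamma$ and certify the $2^{d-1}$ pieces.
>
> Start with a cube containing the unit neighborhood of $Z$, and certify its faces. Then repeat:
> 1. Cut a longest side of the current box at a uniformly random point of its middle third.
> 2. Certify the new face.
> 3. Keep one of the two parts on which $\mathcal D$ has nonzero degree.

Step 3 needs no further queries. The cost is controlled by the following lemma, which says that near-solutions form an at most $k$-dimensional set at every scale.

**Lemma 6 (Covering).** *Let Assumptions 1 and 3 hold with index $k$, and fix $C>0$. For $0<s\le\ell$, the points of a box with sides at most $\ell$ that satisfy $\|\mathcal D(w)\|\le Cs$ can be covered by $O((\ell/s)^k)$ sets of diameter $O(s)$.*

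**Lemma 7 (Cost of Algorithm 1).** *Let Assumptions 1–3 hold with index $k\ge1$, and let $r$ be a small enough constant times $\sqrt\varepsilon$. Algorithm 1 outputs an $\varepsilon$-approximate equilibrium. Its expected number of queries is $O(\log^2(1/\varepsilon))$ if $k=1$, and $O(\varepsilon^{-(k-1)/2})$ if $k\ge2$.*

### 3.3 The classification

**Theorem 1 (Main result).** *Fix $Z,\mu,\nu$ and a $C^\infty$ coupling of index $k$ that satisfies Assumptions 2 and 3. There is $L_0$ such that, for every fixed $L\ge L_0$ and as $\varepsilon\to0$,*
$$\mathsf Q(\varepsilon)=\begin{cases}O(\log(1/\varepsilon)),&k=0,\\ \Theta(\log^2(1/\varepsilon)),&k=1,\\ \Theta(\varepsilon^{-(k-1)/2}),&k\ge2.\end{cases}$$
*For all small enough $\varepsilon$, a finite query budget suffices for an $\varepsilon$-accurate equilibrium if and only if $k=0$.*

**Remark 1 (Reductions to zero-sum games).** Lemma 4 still holds if a query may also submit any $C^1$ convex-concave function $\psi$ and receive the exact saddle point of $h+\psi$ on $Z$. This includes the subproblems of ICL.

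**Remark 2 (The near-zero-sum parameter).** Let $\mu,\nu>0$ and $\delta>\sqrt{\mu\nu}$. In dimension $n=m=k$, the $\delta$-smooth coupling $-\delta\langle x,y\rangle$ has index $k$. Without joint convexity, these $\delta$-near-zero-sum games therefore admit no bound $O(\varepsilon^{-a})$ with $a$ independent of the dimension.

**Technical novelty.** The coupling is fixed and known, so all the hardness must come from a convex-concave function. Lemma 3 treats the coupling as a symplectic form and the zero-sum part as an exact 1-form. Darboux's theorem then reduces all couplings of a given index to one model. For Lemma 5, the obstacle is that a real-valued gradient could reveal the hidden curve at once. We round the curve's potential at every scale, and use determinants to bound what the queries reveal.

## 4 Application examples

### 4.1 Regularized matrix games

Let $\mu,\nu>0$ and
$$u_1=\langle Ax,y\rangle+\mathcal R(x,y),\qquad u_2=\langle Bx,y\rangle-\mathcal R(x,y).$$
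The matrices are known and have norm at most $L$. The unknown regularizer $\mathcal R$ is $L$-smooth, $\mu$-strongly concave in $x$ and $\nu$-strongly convex in $y$. It differs from $-h$ by a known bilinear function.

Let $\beta_1\ge\beta_2\ge\cdots$ be the singular values of $C=(A+B)/2$, restricted to the directions of $X$ and $Y$ and padded with zeros. Since
$$\nabla^2G=\begin{pmatrix}\mu I&-C^\top\\-C&\nu I\end{pmatrix},$$
Assumption 2 holds and the index is $k=\#\{i:\beta_i>\sqrt{\mu\nu}\}$. Assumption 3 says that $\Gamma_k:=\sqrt{\mu\nu}-\beta_{k+1}>0$. Theorem 1 thus applies to every such pair of matrices. Here the dependence on the dimension can be removed.

**Theorem 2 (Dimension-free bound).** *If $k\ge1$ and $\Gamma_k>0$, a deterministic algorithm finds an $\varepsilon$-approximate equilibrium with*
$$\tilde O\bigg(\frac L{\Gamma_k}\Big(1+\frac{\beta_1^2D}{\Gamma_k\sqrt{\nu\varepsilon}}\Big)^{k-1}\bigg)$$
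*gradient queries. Here $\tilde O$ hides a function of $k$ and logarithms of the parameters, but no dependence on $n$ or $m$.*

In particular, $\beta_2\le\frac12\sqrt{\mu\nu}<\sqrt{\mu\nu}<\beta_1$ gives the zero-sum rate $\tilde O(L/\sqrt{\mu\nu})$, although the game need not be monotone.

**Example 1 (Transaction fees).** In the example of Luo et al., $X$ and $Y$ are simplices, $M$ is the matrix of payments, and a fraction $\rho$ of each payment is lost. Then $C=-\frac\rho2\operatorname{abs}(M)$, with entrywise absolute values.

- For the $2\times2$ game in their appendix, with a $1\%$ fee, $\beta_1=1$. If $\mu\nu<1$, the worst-case complexity over regularizers is $\Theta(\log^2(1/\varepsilon))$.
- For rock-paper-scissors, $\operatorname{abs}(M)$ acts as $-I$ on vectors with coordinate sum zero, so $\beta_1=\beta_2=\rho/2$. The worst-case complexity jumps from $O(\log(1/\varepsilon))$ to $\Theta(\varepsilon^{-1/2})$ as $\rho$ passes $2\sqrt{\mu\nu}$.

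### 4.2 Competitive games with additional incentives

**Example 2 (Increasing an incentive).** Let $\mu,\nu>0$ and $P=\operatorname{diag}(\mu I,\nu I)$. Let $\lambda_j$ be the minimum over $Z$ of the $j$-th smallest eigenvalue of $P^{-1/2}\nabla^2g\,P^{-1/2}$. For $\rho>0$, the coupling $\rho g$ has index $\#\{j:\rho\lambda_j<-1\}$, and Assumption 3 fails for at most $d$ values of $\rho$. While Assumption 2 holds, Theorem 1 applies at all other values. The exponent of $1/\varepsilon$ is therefore a step function of the strength of the incentive.

## 5 Conclusions, limitations, and future work

Under Assumptions 2 and 3, joint convexity of the coupling can be relaxed to index zero for accurate equilibria, and to index at most one for approximate equilibria at polylogarithmic cost. Neither relaxation can be taken further.

The results have several limitations:

- They are tight in $\varepsilon$ only. They do not determine the best dependence on $L,\mu,\nu,\delta$ within the monotone class.
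- For general couplings, the constants may be exponential in $d$, and we count queries rather than arithmetic operations.
- The threshold $L_0$ depends on the coupling and the strategy sets.
- The proof of Lemma 5 uses that the oracle returns gradients and not function values.

The borderline case of Assumption 3 and games with more players remain open.

## Appendix A. Related work

**Rank-$k$ games.** Kannan and Theobald (2010) grade bimatrix games by the rank of $A+B$. Adsul et al. (2021) solve rank one by bisection over parameterized zero-sum games, and the proof of Theorem 2 adapts their parameterization. For matrix games our index is a thresholded rank, so it connects this hierarchy to the near-zero-sum one.

**Fixed points and min-max problems.** The exponent $k-1$ comes from Brouwer's problem (Hirsch et al., 1989; Chen and Deng, 2008; Chen and Teng, 2007). The impossibility of distance guarantees is classical for general nonlinear equations (Sikorski, 2001). Vector fields are encoded in saddle functions by Daskalakis et al. (2021) and Bernasconi et al. (2024, 2026), and our term $\langle\tau,V(\sigma)\rangle$ follows that idea. Their unknown function is nonconvex-nonconcave. Ours is convex-concave, and the coupling is prescribed.

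**Nested bisection.** Hollender et al. (2023) find approximate roots of planar maps with one monotonicity condition in $O(\log^2(1/\varepsilon))$ evaluations. Hiding a binary search along an unknown curve is the idea of the herringbone lower bound for Tarski fixed points (Etessami et al., 2020), where oracle answers are discrete. Our gluing of affine functions follows Whitney (1934).

**Other tools.** Degree bisection is classical (Kearfott, 1979). Covering numbers of near-solutions are standard in Lipschitz optimization (Munos, 2011). The symplectic form of a mixed Hessian appears in optimal transport (Kim and McCann, 2010).

## Appendix B. Proof details

### B.1 Proof of Lemma 3

Write $h=\frac\mu2\|x\|^2-\frac\nu2\|y\|^2+\tilde h$, and let $S$ change the sign of Player 2's coordinates. Up to terms they do not control, the players minimize $G+\tilde h$ and $G-\tilde h$, and
$$F=\nabla G+S\nabla\tilde h .$$
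We need $\tilde h$ to be convex-concave, with a smoothness bound independent of $p$. These requirements and the players' gains are preserved by separate invertible affine changes of $x$ and $y$, which we make freely. Let $O_j$ denote a smooth term of size $O(\|\cdot\|^j)$ near the origin.

**Step 1: Flattening $k$ directions.** By continuity, $\nabla^2G$ has at least $k$ negative eigenvalues at some interior point, which we move to $0$. By Assumption 2 and the singular value decomposition, we may assume that both diagonal blocks of $\nabla^2G(0)$ are identities and that the mixed block is diagonal with entries $-\theta_i$, where $\theta_1\ge\theta_2\ge\dots\ge0$. The law of inertia gives $\theta_k>1$.

Let $s$ and $t$ be the first $k$ coordinates of $x$ and $y$, and let $v$ collect the remaining ones. Put
$$\Phi=G-\langle\nabla G(0),z\rangle+\frac12\sum_{i\le k}(\theta_i-1)(s_i^2+t_i^2)+\frac{\theta_1}2\|v\|^2 .$$
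Then $\Phi=G+a(x)+b(y)$ with strongly convex quadratics $a,b$. After rescaling each pair $(s_i,t_i)$,
$$\Phi=\Phi(0)+\tfrac12\|s-t\|^2+\tfrac12\langle Hv,v\rangle+O_3,\qquad H\succ0 .$$
Near $0$, the function $\Phi$ is strongly convex in $v$, and $\nabla_v\Phi=0$ has a smooth solution $v(s,t)$. Set
$$\phi(s,t)=\Phi(s,t,v(s,t))=\Phi(0)+\tfrac12\|s-t\|^2+O_3 .$$

**Step 2: Normal form.** Consider the 1-form
$$\alpha=\nabla_s\phi\cdot ds-\nabla_t\phi\cdot dt=(s-t)\cdot d(s+t)+O_2 .$$
The form $d\alpha$ is symplectic near $0$. Darboux's theorem gives a smooth local chart $\Psi=(\sigma,\tau)$ with $\Psi(0)=0$ and $d\alpha=\sum_id\tau_i\wedge d\sigma_i$. After composing with a linear symplectic map, we have $\sigma=s+t+O_2$ and $\tau=s-t+O_2$.

The form $\tau\cdot d\sigma-\alpha$ is closed and has coefficients $O_2$. By the Poincaré lemma there is a function $e=O_3$ with
$$\alpha+de=\tau\cdot d\sigma. \tag{1}$$
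Nothing so far depends on $\kappa$.

**Step 3: A base game.** We have $e+\kappa\langle\sigma,\tau\rangle=\kappa(\|s\|^2-\|t\|^2)+O_3$. Cut off the cubic remainder close enough to the origin. This gives $q_0\in C^\infty(\mathbb R^{2k})$ that equals $e+\kappa\langle\sigma,\tau\rangle$ near $0$ and has $\|\nabla^2q_0\|\le3\kappa$ everywhere. The operator $F_0=\nabla\Phi+S\nabla q_0$ satisfies
$$\langle F_0(z),z\rangle=\|s-t\|^2+\langle Hv,v\rangle+2\kappa(\|s\|^2+\|t\|^2)+O_3 .$$

Choose $R>0$ so small that $U'=\{\|x\|,\|y\|\le2R\}$ lies in the interior of $Z$, all the local statements above apply on $U'$, and $\langle F_0(z),z\rangle>0$ on $U'\setminus\{0\}$. Put $U=\{\|x\|,\|y\|\le R\}$ and
$$\tilde h_0=a(x)-b(y)+q_0(s,t)+\lambda(\|x\|-R)_+^2-\lambda(\|y\|-R)_+^2 .$$
The two penalties contribute a nonnegative amount to $\langle F(z),z\rangle$, and at least $4\lambda R^2$ outside $U'$. Fix $\lambda$ so large that $\langle F(z),z\rangle>0$ on $Z\setminus\{0\}$ for this game. By compactness, $\langle F(z),z\rangle\ge2c$ on $Z\setminus U$ for some $c>0$.

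**Step 4: Inserting the model.** The function $\bar p=p-\kappa\langle\sigma,\tau\rangle$ is supported in $[-2,2]^{2k}$, and its gradient and Hessian are $O(\Lambda\kappa)$. For small $\varrho>0$, let $\bar q=\varrho^2\bar p(\Psi/\varrho)$, extended by zero outside the chart. Then
$$\|\nabla\bar q\|=O(\Lambda\kappa\varrho),\qquad\|\nabla^2\bar q\|=O(\Lambda\kappa),$$
with constants depending only on $\Psi$. Define $\tilde h_p=\tilde h_0+\bar q$ and $\pi(z)=\Psi(s,t)/\varrho$.

If $\kappa$ is small enough, $\|\nabla^2(q_0+\bar q)\|$ is at most half the strong convexity moduli of $a$ and $b$. So $\tilde h_p$ is strongly convex-concave and smooth, uniformly in $p$. This proves claim 1, and claim 2 follows from the chain rule. Fix $\varrho$ so small that $\langle F(z),z\rangle\ge c$ on $Z\setminus U$ for every model $p$.

**Step 5: Approximate equilibria.** Let $z$ be an $\varepsilon$-approximate equilibrium, and let $L'$ be a uniform smoothness bound for both costs. Adding the two players' conditions gives
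$$2\varepsilon\ge\langle F(z),z-z'\rangle-\tfrac{L'}2\|z-z'\|^2\qquad\text{for all }z'\in Z .$$
If $z\notin U$, take $z'=(1-\eta)z$ for a small constant $\eta$. The right side is then at least a positive constant, which is impossible for small $\varepsilon$. So $z\in U$.

The operator $F$ is bounded uniformly in $p$, so $z'=z-\eta F(z)$ is feasible for a small constant $\eta$. This choice gives $\|F(z)\|=O(\sqrt\varepsilon)$.

On $U$ we have $F=\nabla\Phi+S\nabla q$, where $q=e+\varrho^2p(\Psi/\varrho)$. The $v$-block gives $\|v-v(s,t)\|=O(\sqrt\varepsilon)$, and hence $\nabla_{(s,t)}\Phi(z)=\nabla\phi(s,t)+O(\sqrt\varepsilon)$. The $(s,t)$-block then gives $\|S\nabla\phi+\nabla q\|=O(\sqrt\varepsilon)$. This vector lists the coefficients of $\alpha+dq$, and by (1),
$$\alpha+dq=\varrho\,E_p(\Psi/\varrho)\cdot d\Psi .$$
The Jacobian of $\Psi$ has a bounded inverse on $U$, which proves claim 3. ∎

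### B.2 Proofs of Lemma 4 and Remark 1

Fix smooth functions $\chi,\omega:\mathbb R\to[0,1]$ as follows. The cutoff $\chi$ equals $1$ on $[-1,1]$ and has compact support in $(-2,2)$. The function $\omega$ has compact support in $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\omega(\cdot-i)=1$. On vectors, both denote the product over coordinates. Put
$$\zeta(v)=\chi(v)\,v,\qquad p_\circ(\sigma,\tau)=\kappa\langle\sigma,\tau\rangle\big(1-\chi(\sigma)\chi(\tau)\big).$$

*Proof of Lemma 4.* Let $f$ be a Brouwer function and $r=1/N$. For $i\in\mathbb Z^k$, let $\bar i$ be the nearest point of $\{-N,\dots,N\}^k$. Define
$$V(\sigma)=-\sum_{i\in\mathbb Z^k}\omega(\sigma/r-i)f(\bar i),\qquad p=p_\circ+\kappa r^2\chi(\sigma)\big\langle\zeta(\tau/r),V(\sigma)\big\rangle .$$
The functions $\chi(\sigma)$, $\zeta(\tau/r)$ and $V(\sigma)$ have $l$-th derivatives $O(r^{-l})$ for $l\le2$. So $p$ is a $(\Lambda,\kappa)$-model with $\Lambda$ depending only on $k$. Fix $\kappa\le1/(2\Lambda)$ small enough for Lemma 3. One gradient of $p$ requires at most $2^k$ values of $f$.

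Let $\eta=1/(7k)$ and suppose $\|E_p(\sigma,\tau)\|\le\eta\kappa r$. Since $p(\cdot,0)=0$, we have $\|\nabla_\sigma p\|\le\|\tau\|/2$. Hence $\|\tau\|\le2\eta\kappa r<r$. In this range the bound on $\nabla_\tau p$ reads
$$\big\|(1-\chi(\sigma))\sigma+r\chi(\sigma)V(\sigma)\big\|\le\eta r. \tag{2}$$

If $\chi(\sigma)<1$, then $|\sigma_l|>1$ for some $l$. Since $f$ never points out of the grid, $\sigma_lV_l(\sigma)\ge0$, and the $l$-th coordinate of (2) gives $1-\chi(\sigma)\le\eta r$. This inequality is trivial if $\chi(\sigma)=1$. In both cases $\chi(\sigma)\ge\frac12$ and $\|\sigma\|\le2\sqrt k$, so (2) yields
$$\|V(\sigma)\|\le2\eta(1+2\sqrt k)<1/\sqrt k .$$
At most $2^k$ grid points contribute to $V(\sigma)$, and no two have opposite nonzero values. If none were a zero of $f$, we would have $\|V(\sigma)\|_1=1$, a contradiction.

Take the largest $N$ with $C_0\sqrt\varepsilon\le\eta\kappa/N$. By Lemma 3, a $T$-query equilibrium algorithm finds and verifies a zero of $f$ with probability $2/3$, using at most $2^k(T+1)$ evaluations. Repeat it until it succeeds. Proposition 2 gives $T=\Omega(N^{k-1})=\Omega(\varepsilon^{-(k-1)/2})$. ∎

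*Proof of Remark 1.* The function $h_{p_\circ}$ does not depend on $f$, and $\|\nabla h_p-\nabla h_{p_\circ}\|=O(r)$ on $Z$. Both functions are uniformly strongly convex-concave. So the saddle point of $h_p+\psi$ lies in a ball of radius $O(r)$ around the known saddle point of $h_{p_\circ}+\psi$, with a constant independent of $\psi$. On that ball, $O(1)$ values of $f$ determine $\nabla h_p$. They therefore determine the unique point that satisfies the optimality conditions. Each solver call thus costs $O(1)$ evaluations of $f$, and the preceding proof applies. ∎

### B.3 Proof of Lemma 5

We use Lemma 3 with $k=1$. For a large integer $J$, put $N=2^J$, $r_j=4^{-j}$ and $r=r_J=N^{-2}$. In Steps 1–3, hidden constants are absolute.

**Step 1: A random curve and its roundings.** Let $\xi_0=\xi_N=0$, and let $\xi_1,\dots,\xi_{N-1}$ be independent and uniform on $[-1,1]$. Let $\gamma$ be the odd function that vanishes on $[1,\infty)$ and interpolates linearly between the values $\gamma(i/N)=\kappa\xi_i/(2N)$. It is $\kappa$-Lipschitz. Its primitive $P(\sigma)=\int_{-1}^\sigma\gamma$ vanishes outside $(-1,1)$ and satisfies $|P|\le\kappa/(2N)$.

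For $0\le j\le J$ and a node $b\in r_j\mathbb Z$, define an affine function $\ell_{j,b}$ as follows. Its value at $b$ is $P(b)$ rounded to a nearest multiple of $\kappa r_j^2$. Its slope is $\gamma(b)$ rounded to a nearest multiple of $\kappa r_j$. Put
$$P_j(\sigma)=\sum_{b\in r_j\mathbb Z}\omega\Big(\frac{\sigma-b}{r_j}\Big)\ell_{j,b}(\sigma).$$
Then $P_0=0$, and every $P_j$ vanishes outside $(-1,1)$.

Within distance $r_j$ of $b$, we have $|\ell_{j,b}-P|\le2\kappa r_j^2$ and $|\ell_{j,b}'-\gamma|\le2\kappa r_j$. Between consecutive nodes $b,b'$,
$$P_j=\ell_{j,b}+\omega\big((\sigma-b')/r_j\big)(\ell_{j,b'}-\ell_{j,b}).$$
It follows that
$$|P_j-P|=O(\kappa r_j^2),\quad|P_j'-\gamma|=O(\kappa r_j),\quad|P_j''|=O(\kappa),\quad|P_j'''|=O(\kappa/r_j). \tag{3}$$
We take $\kappa$ small enough that $|P_j'-\gamma|\le r_j/4$.

**Step 2: The model.** Draw $i_*$ uniformly from $\{1,\dots,N\}$, independently of $\xi$, and let $\sigma_*=(i_*-\frac12)/N$. Fix a smooth $\vartheta:\mathbb R\to[-1,1]$ equal to the sign function outside $(-1,1)$. Define
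$$V(\sigma)=\vartheta\Big(\frac{\sigma-\sigma_*}r\Big),\qquad\chi_j=\chi\Big(\frac{\tau-P_j'(\sigma)}{r_j}\Big),\qquad\tilde P=\sum_{j=1}^J(P_j-P_{j-1})\chi_j,$$
$$p=p_\circ-\tilde P+\kappa r^2\chi(\sigma)\,\zeta\Big(\frac{\tau-P_J'(\sigma)}r\Big)V(\sigma). \tag{4}$$

Let $u=|\tau-\gamma(\sigma)|$. The *level* of $(\sigma,\tau)$ is the largest $j\in\{1,\dots,J\}$ with $u<3r_j$, or $0$ if there is none. Near a point of level $j$, we have $\chi_l=1$ for $l<j$ and $\chi_l=0$ for $l>j$. So $\tilde P=0$ near points of level $0$, and near points of level $j\ge1$,
$$\tilde P=P_{j-1}+(P_j-P_{j-1})\chi_j. \tag{5}$$
The last term of (4) vanishes near every point of level less than $J$.

By (3) and (5), $\|\nabla^2p\|=O(\kappa)$ uniformly in $J$. Also $p=\kappa\sigma\tau$ outside $[-2,2]^2$. Thus $p$ is a $(\Lambda,\kappa)$-model for an absolute constant $\Lambda$. We require $\kappa\le1/(2\Lambda)$.

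**Step 3: Near-solutions.** We claim that, for small enough $\kappa$,
$$\|E_p(\sigma,\tau)\|\le\kappa r/2\quad\Longrightarrow\quad|\sigma-\sigma_*|<r. \tag{6}$$
In the strip $|\tau-P_J'(\sigma)|<r$, we have $\tilde P=P_J$ and $|\tau|<1$. On the central curve $\tau=P_J'(\sigma)$, we have $\partial_\sigma p_\circ=0$, because either $|\sigma|\le1$ or $\tau=0$. On that curve, therefore,
$$\tau+\partial_\sigma p=-\kappa r\chi(\sigma)V(\sigma)P_J''(\sigma)=O(\kappa^2r).$$
The $\tau$-derivative of $\tau+\partial_\sigma p$ is at least $\frac12$ everywhere. So the hypothesis of (6) gives $|\tau-P_J'(\sigma)|\le\kappa r+O(\kappa^2r)<r$. In the strip,
$$\partial_\tau p=\kappa(1-\chi(\sigma))\sigma+\kappa r\chi(\sigma)V(\sigma).$$
If $|\sigma-\sigma_*|\ge r$, the two terms cannot have opposite signs, and $|\partial_\tau p|\ge\kappa r$. This proves (6). We now fix $\kappa$, also small enough for Lemma 3.

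**Step 4: Few answers at each level.** Fix $i_*$, a query $(\sigma,\tau)$ and a level $j$. We claim that, among all $\xi$ giving the query this level, $\nabla p(\sigma,\tau)$ takes a number of values bounded in terms of $\kappa$ alone. This is clear for $j=0$.

For $j\ge1$, formula (5) involves at most two affine functions from $P_j$ and two from $P_{j-1}$. Their nodes lie within $4r_j$ of $\sigma$, and $|\gamma-\tau|\le7r_j$ on that range. Consequently:

- Each slope is a multiple of $\kappa r_j$ within $O(r_j)$ of $\tau$.
- The difference of the prescribed values at two nodes $b,b'$ is a multiple of $\kappa r_j^2$ within $O(r_j^2)$ of $\tau(b-b')$.

Each of these quantities has $O(1/\kappa)$ possibilities. Together they determine $P_j$ and $P_{j-1}$ near $\sigma$, up to a common additive constant. By (4) and (5), that constant does not affect $\nabla p$. The claim follows.

**Step 5: Reaching the curve is expensive.** By averaging, it suffices to consider a deterministic algorithm on the random instance. By Lemma 3, we may assume that it makes exactly $T$ queries to $\nabla p$. We also tell it the level of each query.

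For $1\le i\le N$, *window $i$* is the set of $\sigma$ with $(i-1)/N\le|\sigma|<i/N$. In this window,
$$\gamma(\sigma)=\langle a(\sigma),\xi^{(i)}\rangle,\qquad\xi^{(i)}=(\xi_{i-1},\xi_i),$$
where $a(\sigma)\in\mathbb R^2$ is known and $\|a(\sigma)\|_1=\kappa/(2N)$.

A *record* for window $i$ is a pair $(v,c)$ with $|\langle v,\xi^{(i)}\rangle-c|\le1$. Each window starts with the records $(e_1,0)$ and $(e_2,0)$. A query of level $j\ge1$ in the window adds the record $(a(\sigma),\tau)/(3r_j)$. Let $\Delta_i$ be the largest value of $|\det(v,v')|$ over pairs of records of window $i$, and put $\Delta=\prod_i\Delta_i$. Initially $\Delta=1$.

Fix $i_*$. For a given history and next query, let $\lambda\ge1$ be the factor by which the answer multiplies $\Delta$. We show that
$$\sum_{\text{possible answers}}\lambda^{-1/4}\le C_1, \tag{7}$$
where $C_1\ge2$ depends only on $\kappa$. By Step 4, it suffices to bound the sum over possible levels. If $|\sigma|\ge1$, only one level is possible.

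Otherwise, take records $(v_1,c_1)$ and $(v_2,c_2)$ that attain $\Delta_i$ in the queried window. Write $a(\sigma)=\alpha_1v_1+\alpha_2v_2$ and $s=\max\{|\alpha_1|,|\alpha_2|\}>0$. Then
$$|\gamma(\sigma)-\alpha_1c_1-\alpha_2c_2|\le2s,$$
so $u$ lies in a known interval of length at most $4s$. Pairing the new record with $v_1$ or $v_2$ shows that level $j\ge1$ gives $\lambda\ge s/(3r_j)$. There are three cases:

- Levels $0$ and $J$ contribute at most $2$ in total.
- The other levels with $3r_j<s$ contribute a bounded geometric series.
- For each remaining level, $s/4\le3r_j/4\le u<3r_j$. Two possible values $u\ge s/4$ differ by a factor of at most $17$, so at most four such levels are possible.

This proves (7). By induction on the queries, the sum of $\Delta^{-1/4}$ over all complete transcripts is at most $C_1^T$.

A complete transcript confines $\xi^{(i)}$ to a parallelogram of area $4/\Delta_i$. For $1<i<N$, this event has probability at most $1/\Delta_i$, and windows of equal parity are independent. Taking the geometric mean of the bounds for the two parities shows that the transcript has probability at most $\prod_{1<i<N}\Delta_i^{-1/2}$.

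Every record has $\|v\|\le N$, so $\Delta_1,\Delta_N\le N^2$. The transcript therefore has probability at most $N^2\Delta^{-1/2}$. Summing over transcripts gives
$$\mathbb E\,\Delta^{1/4}\le N^2C_1^T .$$

Let $W$ be the number of windows that receive a query of level $J$. Such a query gives a record with $\|v\|_\infty\ge\kappa N/12$. Pairing it with $e_1$ or $e_2$ shows that $\Delta_i\ge\kappa N/12$. Hence $\Delta\ge(\kappa N/12)^W$. By Markov's inequality, with probability at least $9/10$,
$$W\le W_0:=\frac{4\log(10N^2C_1^T)}{\log(\kappa N/12)}. \tag{8}$$
This holds for each $i_*$, and hence also for random $i_*$.

**Step 6: Many windows are needed.** Now fix $\xi$. Levels do not depend on $i_*$. A gradient can depend on $i_*$ only at a query of level $J$ in some window $i$. In that case it is determined by whether $i<i_*$, $i=i_*$ or $i>i_*$. The run is thus a ternary decision tree with one comparison per such window. The runs with $W\le W_0$ produce at most $3^{W_0}$ different outputs.

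For approximate equilibria, choose the largest $J$ with $C_0\sqrt\varepsilon\le\kappa r/2$, so that $\log N=\Theta(\log(1/\varepsilon))$. By Lemma 3 and (6), each output is correct for at most one $i_*$. The success probability is therefore at most $1/10+3^{W_0}/N$. Reaching $2/3$ requires $W_0=\Omega(\log N)$, and (8) gives $T=\Omega(\log^2N)$.

For accurate equilibria, apply (6) to exact equilibria. Since $\pi$ is Lipschitz, one output is $\varepsilon_0$-accurate for at most a fraction $C_2(\sqrt{\varepsilon_0}+1/N)$ of the values of $i_*$, where $C_2$ is independent of $N$ and $T$. For any fixed $T$, we have $W_0\le9$ once $N$ is large. The success probability is then at most
$$\tfrac1{10}+3^9C_2(\sqrt{\varepsilon_0}+1/N).$$
This is below $2/3$ for large $N$ and a small $\varepsilon_0$ that does not depend on $T$. ∎

### B.4 Proofs of Lemmas 6 and 7 and Theorem 1

Let $z=\Pi w$ and $z^+=\mathcal T(w)$. The projection inequality gives $\langle F(z),z^+-z'\rangle\le\langle z-z^+,z^+-z'\rangle$ for all $z'\in Z$. Also $\|z-z^+\|\le\|\mathcal D(w)\|$, because $\Pi$ is nonexpansive. Hence
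$$\langle F(z^+),z^+-z'\rangle\le K\|\mathcal D(w)\|\,\|z^+-z'\|\qquad\text{for all }z'\in Z. \tag{9}$$
Under Assumptions 1 and 2, each utility is $m_0$-strongly concave in its owner's strategy, for some $m_0>0$ independent of $h$. Applying (9) to unilateral deviations gives
$$\text{each player's gain from deviating at }\mathcal T(w)\ \le\ \frac{K^2\|\mathcal D(w)\|^2}{2m_0}. \tag{10}$$

*Proof of Lemma 6.* By Assumption 3, continuity and compactness, there are finitely many convex sets $Z_i\subset Z$ covering $Z$, matrices $W_i\in\mathbb R^{k\times d}$, and $c>0$, such that $\nabla^2G+W_i^\top W_i\succeq cI$ on $Z_i$. Since $F-\nabla G$ is monotone,
$$\langle F(z)-F(z'),z-z'\rangle\ge c\|z-z'\|^2-\|W_i(z-z')\|^2\qquad\text{for }z,z'\in Z_i .$$

Take $w,w'$ in the set to be covered, with $z=\mathcal T(w)$ and $z'=\mathcal T(w')$ in the same $Z_i$. Adding (9) for the two points bounds the left side by $2KCs\|z-z'\|$. Therefore
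$$\|w-w'\|\le\|z-z'\|+2Cs=O\big(s+\|W_i(z-z')\|\big).$$
Group the points $w$ by an index $i$ with $\mathcal T(w)\in Z_i$, and by the cell of a grid of mesh $s$ in $\mathbb R^k$ that contains $W_i\mathcal T(w)$. There are $O((\ell/s)^k)$ groups, each of diameter $O(s)$. ∎

*Proof of Lemma 7.* Any output is an $\varepsilon$-approximate equilibrium by (10).

On the boundary of the initial cube, $\|\mathcal D\|\ge1$, so certifying it costs $O(1)$ queries. The degree on this cube is $1$, by the straight-line homotopy from $\mathcal T$ to a constant map into $Z$.

On an accepted cell $\Gamma$ with center $w$, every $K$-Lipschitz map that agrees with the queries takes values in the ball of radius $K\operatorname{diam}\Gamma$ around $\mathcal D(w)$. This ball excludes $0$. So all such maps are homotopic without zeros on a certified boundary, and the queries determine the degrees in Step 3. By additivity, one of the two parts has nonzero degree. The current box thus always contains a zero of $\mathcal D$, and the algorithm stops once its diameter is at most $r/K$.

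The sides of the box stay within a factor $3$ of each other. The longest side shrinks to at most $2/3$ of its length in every $d$ cuts. Hence there are $O(\log(1/r))$ cuts.

Condition on the current box, with longest side $\ell$. At recursion depth $i$, cells have sides between $s/3$ and $s$, where $s=2^{-i}\ell$. A cell is split only if its center satisfies
$$r<\|\mathcal D(w)\|\le K\sqrt d\,s .$$
Lemma 6 covers all such points of the box by $O((\ell/s)^k)$ sets of diameter $O(s)$, chosen before the cut. Each set meets the random cut with probability $O(s/\ell)$ and contains $O(1)$ centers of depth $i$. So the expected number of splits at this depth is $O((\ell/s)^{k-1})$.

Sum over the scales $s>r/(K\sqrt d)$. One cut costs $O(\log(1/r))$ expected queries if $k=1$, and $O(1+(\ell/r)^{k-1})$ if $k\ge2$. Summing over the cuts gives $O(\log^2(1/r))$ and $O(r^{-(k-1)})$, respectively. ∎

*Proof of Theorem 1.* If $k=0$, Assumption 3 makes $G$ strongly convex, so $F$ is strongly monotone. Proposition 1 gives accurate equilibria. Since $\mathcal D$ is Lipschitz and vanishes at the equilibrium, (10) converts them into approximate ones.

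For $k\ge1$, Lemmas 4 and 5 give the lower bounds and the impossibility of accuracy. For the upper bounds, stop Algorithm 1 after three times the expected cost bound in Lemma 7 and apply Markov's inequality. ∎

### B.5 Proof of Theorem 2

**A parameterized monotone problem.** Write $C=C_k+C'$, where $C_k=V\Sigma U^\top$ is the rank-$k$ truncated singular value decomposition. Thus $\|C'\|=\beta_{k+1}$. For $w\in\mathbb R^k$ define
$$F_w(z)=F(z)+\big(0,\ 2V\Sigma(U^\top x-w)\big).$$
The function $\hat h=h-\langle C_kx,y\rangle$ is $3L$-smooth and has moduli $\mu,\nu$. A direct calculation gives
$$F_w(z)=(\nabla_x\hat h,-\nabla_y\hat h)-(C'^\top y,\ C'x)-(0,\ 2V\Sigma w).$$

Let $\|z\|_*^2=\mu\|x\|^2+\nu\|y\|^2$ and $\theta=\beta_{k+1}/\sqrt{\mu\nu}<1$. By Cauchy–Schwarz,
$$\big|\langle(C'^\top y,C'x),z'\rangle\big|\le\theta\|z\|_*\|z'\|_*. \tag{11}$$
So $F_w$ is $(1-\theta)$-strongly monotone in this norm. Let $z(w)=(x(w),y(w))$ be the solution of its variational inequality on $Z$.

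**Evaluating $z(w)$.** Freeze the term $(C'^\top y,C'x)$ at the current point and solve the resulting zero-sum game. By (11), this update is a $\theta$-contraction with fixed point $z(w)$. Errors in the individual solves are amplified by at most $1/(1-\theta)$. By Proposition 1, a feasible point $\bar z(w)$ within distance $\eta$ of $z(w)$ therefore costs
$$\tilde O\Big(\frac1{1-\theta}\cdot\frac L{\sqrt{\mu\nu}}\Big)=\tilde O(L/\Gamma_k)$$
queries, with polylogarithmic dependence on $\eta$.

**Searching for $w$.** Let $(a,b)=z(w)-z(w')$. Adding the two variational inequalities gives
$$2\Gamma_k\|a\|\|b\|\le(1-\theta)\|(a,b)\|_*^2\le2\beta_1\|w-w'\|\|b\| .$$
If $b=0$, the second inequality gives $a=0$. In all cases, $\|a\|\le(\beta_1/\Gamma_k)\|w-w'\|$. Since $\beta_1\ge\Gamma_k$, the displacement $U^\top x(w)-w$ is $(2\beta_1/\Gamma_k)$-Lipschitz.

Put $r=\sqrt{\nu\varepsilon}/(4\beta_1\sqrt k)$ and take $\eta\le r/2$. Lay a grid of mesh $r\Gamma_k/(2\beta_1\sqrt k)$ on a cube containing $U^\top X$. Label a grid point $w$ by $0$ if $\|U^\top\bar x(w)-w\|_\infty\le r$. Otherwise label it $\pm e_l$, according to the position and sign of a coordinate of largest magnitude.

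No label points out of the cube, because $\bar x(w)\in X$. The computed displacements at neighboring points differ by at most $2r$, so neighbors never have opposite nonzero labels. The labels thus form a Brouwer function with
$$N=O\Big(1+\frac{k\beta_1^2D}{\Gamma_k\sqrt{\nu\varepsilon}}\Big).$$
Proposition 2 finds a zero $w$ with $O(N^{k-1})$ evaluations. For $k=1$, bisection uses $O(\log N)$.

**The output.** Return $z^+=\Pi(\bar z-F_w(\bar z))$, where $\bar z=\bar z(w)$. Since $z(w)$ is a fixed point of this step, $\|z^+-\bar z\|=O((1+L)\eta)$. Inequality (9) for $F_w$ gives
$$\langle F_w(z^+),z^+-z'\rangle\le O\big((1+L)^2\eta\big)\|z^+-z'\|\qquad\text{for all }z'\in Z .$$
At $z^+$, the difference $F-F_w$ vanishes in the $x$-block. Its $y$-block has norm at most $\frac12\sqrt{\nu\varepsilon}+O((1+L)^2\eta)$.

Choose $\eta$ to be a small constant times $\min\{r,\sqrt{\min\{\mu,\nu\}\varepsilon}/(1+L)^2\}$. The players' first-order gains per unit distance are then at most $\sqrt{\mu\varepsilon}$ and $\sqrt{\nu\varepsilon}$, respectively. Their utilities are $\mu$- and $\nu$-strongly concave in their own strategies, so neither gains more than $\varepsilon/2$. Multiplying the number of evaluations by their cost proves the theorem. ∎
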